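\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\fin}{\hfill\rule{0.25cm}{0.25cm}\par\medskip}
\newenvironment{dem}{\par\noindent{\bf Proof. }}{\fin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf False likelihood maxima in higher-order INGARCH and GARCH models,
with application to change-point monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle\vspace{-1cm}

\noindent\textbf{Abstract}:
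We ask whether the likelihood of a correctly specified Poisson INGARCH$(p,q)$ model
can have wrong local maxima that persist as the sample grows. For every feedback order
$p\ge4$ and all sufficiently large $q$, it can. On a non-empty open set of true
parameters, the limiting log-likelihood has at least $\max(1,cp)$ non-global local maxima
over the usual non-negative parameter space, where $c>0$ is an absolute constant.
Almost surely the sample likelihood inherits them. The same holds for the Gaussian
GARCH$(p,q)$ model. For suitable prescribed sets of lags, the construction gives a change
between two identified INGARCH regimes under which the score-based sequential detector
stays bounded in probability. In the other direction, at every order the limiting Poisson
likelihood has no false stationary point if the true and the fitted feedback coefficients
each sum to at most $1/\ee$, or if there is a single feedback lag. The orders $p=2,3$ with
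unrestricted feedback remain open.

\section{Introduction}
Let $Y=(Y_t)$ be a series of counts whose behavior up to a date $k^*$ is left unspecified,
and which afterwards follows the Poisson INGARCH$(p,q)$ model
\begin{equation}\label{model}
Y_t\mid\mathcal F_{t-1}\sim\mbox{Poisson}(\lambda_t),\qquad
\lambda_t=\omega^*+\sum_{j=1}^pa_j^*\lambda_{t-j}+\sum_{j=1}^qb_j^*Y_{t-j},\qquad t>k^*.
\end{equation}
Likelihood theory for the stationary case is well established; see Ferland {\it et al.}
\cite{FLO}, Fokianos {\it et al.} \cite{FRT} and Ahmad and Francq \cite{AF}. Kengne and
Ngongo \cite{KN} showed, for a wider class of Poisson autoregressions, that an unknown past
affects neither the consistency nor the asymptotic normality of the maximum likelihood
estimator (MLE). They used this to build a monitoring procedure that re-estimates the
parameter on many windows at each date.

\medskip
Two difficulties remain. First, the procedure relies on global maximizers of a non-concave
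function, while numerical routines return local ones. Second, re-estimation can be avoided
by accumulating the score at the historical estimate, as in Berkes {\it et al.} \cite{BGHK},
Kirch and Tadjuidje Kamgaing \cite{KK} and Kirch and Weber \cite{KW}. The consistency of
such schemes rests on assumptions about the post-change process, which \cite{KN} describe as
difficult to check. The essential one is that the old score has non-zero mean in the new
regime. Both difficulties lead to one question: {\it can the limiting log-likelihood of a
correctly specified model have a stationary point that is not a global maximum?}

\medskip
For ARMA models, \AA str\"om and S\"oderstr\"om \cite{AS} proved that the limiting Gaussian
likelihood has no false local maximum, whatever the orders. Since (\ref{model}) has an ARMA
representation, one might expect the same here. For least squares fitting of linear systems,
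a positive-real condition excludes false stationary points (S\"oderstr\"om and Stoica
\cite{SS}, Hardt {\it et al.} \cite{HMR}), and there are counterexamples with signed
coefficients (Fan and Nayeri \cite{FN}). For GARCH models, concavity near the true parameter
is known (Werge and Wintenberger \cite{WW}). Multimodality in finite samples is discussed by
Doornik and Ooms \cite{DO} for GARCH regressions and by Am\'endola and Riffo \cite{AR} for
moving averages. We know of no earlier answer for the limiting INGARCH or Gaussian GARCH
likelihood with several feedback lags.

\medskip
Our first contribution is that the \AA str\"om--S\"oderstr\"om property fails in both models
for every $p\ge4$ and all large $q$. It fails on an open set of true parameters, and the
number of false maxima can grow linearly in $p$ (Theorem \ref{false}). The construction uses
the sign constraints that define the parameter space. We make the true observation
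coefficients vanish on a comb of lags. Wrong feedback coefficients push intensity into these
lags, and non-negative observation coefficients cannot remove it. The error builds up when
the mean feedback lag matches the period of the comb, and this creates a barrier in the
likelihood. In the submodel that omits the vanishing lags, the false maxima are interior
zeros of the expected score. They give changes for which the score detector has no drift
(Theorem \ref{blind}).

\medskip
The second contribution is a sufficient condition for the absence of false stationary
points in the Poisson model (Theorem \ref{benign}). It involves only the feedback
coefficients and is independent of the orders. As in \cite{HMR}, we differentiate in the
direction of the true parameter. The Poisson score has random weights, so the Fourier
argument used there does not apply. We replace it with two entropy inequalities for the
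adjoint recursion. Under this condition and identifiability, the sample likelihood
eventually has a single stationary point on compact convex sets. The condition also
guarantees that the score detector reacts within $O(\sqrt m)$ observations, where $m$ is
the historical sample size.

\medskip
Section 2 sets out the assumptions and examples. Section 3 treats the likelihood and
Section 4 treats monitoring. Section 5 tabulates the function behind the basic example, and
Section 6 lists what remains open. All proofs are in Section 7.

\section{Assumptions and examples}
\subsection{Assumptions}
We use the following notation.
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean or $\ell^2$ norm, $|a|=\sum_j|a_j|$, and
$\|g\|_\Theta=\sup_{\theta\in\Theta}\|g(\theta)\|$.
\item A sequence is identified with its generating series, and $z$ acts as the backshift:
$(zw)_k=w_{k-1}$.
\item The parameter space is
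$\cP=\{\theta=(\omega,a,b)\in(0,\infty)\times[0,\infty)^p\times[0,\infty)^q:\ |a|<1\}$.
For $\theta\in\cP$, put $A=1-\sum_ja_jz^j$ and $B=\sum_jb_jz^j$.
\item For $I\subset\{1,\dots,p\}$ and $J\subset\{1,\dots,q\}$, $\cP_{I,J}$ is the subset of
$\cP$ on which $a$ is supported by $I$ and $b$ by $J$. On this subset, $\nabla$ refers to
the free coordinates.
\end{enumerate}
Every data-generating parameter is assumed to satisfy $|a^*|+|b^*|<1$. Equation
(\ref{model}), imposed for all $t\in\Z$, then has a stationary ergodic solution $\tilde Y$
with moments of all orders (Doukhan {\it et al.} \cite{DFT}). The starting values of
(\ref{model}) are arbitrary non-negative $\mathcal F_{k^*}$-measurable variables. Define
\[
\tilde\lambda_t(\theta)=\frac{\omega}{A(1)}+\Big(\frac BA\tilde Y\Big)_t,\qquad
\tilde\ell_t(\theta)=\tilde Y_t\log\tilde\lambda_t(\theta)-\tilde\lambda_t(\theta),\qquad
K(\theta)=\E\tilde\ell_0(\theta^*)-\E\tilde\ell_0(\theta).
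\]
Thus $K\ge0$, with equality exactly when
$\tilde\lambda_0(\theta)=\tilde\lambda_0(\theta^*)$ a.s. A {\it false maximum} of the
limiting likelihood is a local minimizer $\theta$ of $K$, relative to the parameter space,
with $K(\theta)>0$.

\medskip\noindent
{\bf Assumption Id$(\theta^*)$:} The variables $1$, $\tilde\lambda_{-i}(\theta^*)$
$(i\in I)$ and $\tilde Y_{-j}$ $(j\in J)$ are linearly independent.

\medskip\noindent
The conditional law of $\tilde Y_t$ is non-degenerate. Hence Id$(\theta^*)$ fails exactly
when some non-zero polynomial $Q$ supported by $I$ makes $QB^*/A^*$ a polynomial supported
by $J$.

\medskip\noindent
{\bf Assumption F$(a,a^*)$:} With $c=\min(a,a^*)$ taken coordinatewise, either $c=a$, or
$c=a^*$, or
\[
\max\big(|a-c|,\,|a^*-c|\big)\le\frac{1-|c|}{\ee}.
\]

\subsection{Examples}
\subsubsection{Poisson autoregression with prescribed lags}
The full model has $I=\{1,\dots,p\}$ and $J=\{1,\dots,q\}$. Smaller lag sets are commonly
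used for seasonal counts; see Liboschik {\it et al.} \cite{LFF}. Assumption F holds
whenever $I$ has one element. For arbitrary $I$ and $J$, it holds whenever
$|a|,|a^*|\le1/\ee$.

\subsubsection{Gaussian GARCH}
In the model of Bollerslev \cite{Bo}, the squared returns are $Y_t=\lambda_t\eta_t^2$, with
$\lambda_t$ as in (\ref{model}) and independent standard normal $\eta_t$. We assume that
this process is stationary. The notation is unchanged, except that $y\log\lambda-\lambda$
is replaced by $-(y/\lambda+\log\lambda)/2$. Theorem \ref{false} covers this model. The
other results of Sections 3 and 4 concern the Poisson model.

\section{Likelihood inference}
Take $k^*=0$. Let $\widehat\lambda_t(\theta)$ be computed from $Y_1,\dots,Y_{t-1}$ by the
recursion with parameter $\theta$ and zero starting values. Put
\[
\widehat\ell_t(\theta)=Y_t\log\widehat\lambda_t(\theta)-\widehat\lambda_t(\theta),\qquad
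\widehat L_n(\theta)=\sum_{t=1}^n\widehat\ell_t(\theta).
\]
The main result is as follows.

\begin{Theo}\label{false}
Consider the Poisson INGARCH$(p,q)$ model or the Gaussian GARCH$(p,q)$ model. There is an
absolute constant $c>0$ with the following property. For every $p\ge4$ and every
$q\ge q_0(p)$, there exist
\begin{itemize}
\item a non-empty open set $\mathcal O\subset\R^{1+p+q}$ of parameters with positive
coordinates and $|a^*|+|b^*|<1$, and
\item $M\ge\max(1,cp)$ disjoint sets $\mathcal V_1,\dots,\mathcal V_M$, relatively open in
$\cP$ and with compact closures in $\cP$,
\end{itemize}
such that, for every $\theta^*\in\mathcal O$ and every $i$:
\begin{enumerate}
\item[(i)] $\inf_{\mathcal V_i}K>0$, and $\mathcal V_i$ contains a false maximum of the
limiting likelihood on $\cP$;
\item[(ii)] almost surely, for all large $n$, $\mathcal V_i$ contains a local maximizer of
$\widehat L_n$ on $\cP$.
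\end{enumerate}
\end{Theo}

Since $\mathcal O$ is open, the phenomenon requires neither a true parameter on the boundary
nor a common factor of $A^*$ and $B^*$. The false maxima themselves may have zero
coordinates. The next theorem restricts where they can lie.

\begin{Theo}\label{benign}
Consider the Poisson model with arbitrary $p$ and $q$. If $\theta\in\cP$ satisfies
F$(a,a^*)$ and $K(\theta)>0$, then
\[
\nabla K(\theta)\cdot(\theta-\theta^*)>0 .
\]
\end{Theo}

Call $\theta$ a {\it stationary point} of $\widehat L_n$ on a convex set $\Theta$ if
$\nabla\widehat L_n(\theta)\cdot(\theta'-\theta)\le0$ for all $\theta'\in\Theta$. This
includes every zero of the score and every constrained local maximizer.

\begin{cor}\label{unique}
Let $\Theta\subset\cP_{I,J}$ be compact and convex, with $\theta^*\in\Theta$. Assume
Id$(\theta^*)$, and assume F$(a,a^*)$ for all $\theta\in\Theta$. Then, almost surely for all
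large $n$, the MLE is the only stationary point of $\widehat L_n$ on $\Theta$. Moreover,
projected gradient ascent on $\widehat L_n/n$, with a sufficiently small fixed step,
converges to it geometrically from every starting point.
\end{cor}

\section{Sequential change-point detection}
We work in the framework of Chu {\it et al.} \cite{CSW}. Fix $1<T^*<T<\infty$ and let
$k^*=[T^*m]$. Up to $k^*$ the process is stationary with parameter $\theta_0\in\cP_{I,J}$.
Afterwards it follows (\ref{model}) with parameter $\theta_1\in\cP_{I,J}$, from starting
values that are bounded in probability as $m\to\infty$. The observations after the change
need not be stationary. In this section $K$ is computed with $\theta^*=\theta_1$.

Let $\widehat\theta_m\in\cP_{I,J}$ be an estimator based on $Y_1,\dots,Y_m$ with
$\widehat\theta_m-\theta_0=O_P(m^{-1/2})$. Let $\widehat\Sigma_m$ converge in probability to
a positive definite matrix $\Sigma$. The usual choices are the MLE and the estimated Fisher
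information. For a threshold $x>0$, define
\[
\widehat C_{m,k}=\frac{\sqrt m}{k}\Big\|\widehat\Sigma_m^{-1/2}
\sum_{t=m+1}^k\nabla\widehat\ell_t(\widehat\theta_m)\Big\|,\qquad
\tau(m)=\inf\{m<k\le Tm:\ \widehat C_{m,k}>x\}.
\]
The calibration of such detectors under the null hypothesis is treated in \cite{KK,KW}. We
study the alternative.

\subsection{Changes with no drift}
\begin{Theo}\label{blind}
For every $p\ge4$ and $I=\{p-1,p\}$, there are a finite lag set $J$ and parameters
$\theta_0,\theta_1\in\cP_{I,J}$ with the following properties. Both have positive free
coordinates, satisfy $|a|+|b|<1$ and satisfy Id. Moreover $K(\theta_0)>0$, while
\[
\E_{\theta_1}\nabla\tilde\ell_0(\theta_0)=0\qquad\text{and}\qquad
\max_{m<k\le Tm}\widehat C_{m,k}=O_P(1).
\]
In particular, $\limsup_{m\to\infty}P(\tau(m)<\infty)\to0$ as $x\to\infty$.
\end{Theo}
So the non-zero drift assumption does not follow from correct specification and
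identifiability. For large thresholds, the score procedure is inconsistent against this
fixed change.

\subsection{Changes that are always detected}
\begin{Theo}\label{detect}
Assume that the feedback coefficients of $\theta_0$ and $\theta_1$ satisfy F, and that
$K(\theta_0)>0$. Then $g=\E_{\theta_1}\nabla\tilde\ell_0(\theta_0)\ne0$, and for every
$C>2xT^*/\|\Sigma^{-1/2}g\|$,
\[
\lim_{m\to\infty}P\big(\tau(m)\le k^*+C\sqrt m\big)=1 .
\]
\end{Theo}
The cost of each update does not grow with $k$. For comparison, the delay bound proved in
\cite{KN} for the re-estimation procedure is $O_P(m^{1/2+\epsilon})$.

\section{A numerical illustration}
In the basic example, the feedback is split between lags $p-1$ and $p$ in proportions
$1-s$ and $s$, and the true value of $s$ is close to $0$. After the approximations of
Section 7, the loss of likelihood along this segment is proportional to
\begin{equation}\label{phi}
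\varphi(s)=s^2\Big(\frac{10-5\zeta}{2-6\zeta+2\zeta^2}+\frac1{2000(1-s)^2}\Big),
\qquad\zeta=s(1-s).
\end{equation}
Direct evaluation gives the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{c|cccccc}
\hline
$s$&0.5&0.7&0.8&0.9&0.95&0.99\\
$\varphi(s)$&3.501&5.298&5.404&5.281&5.304&9.925\\
\hline
\end{tabular}
\end{center}
The loss therefore has a local minimum between $0.8$ and $0.99$, far from the truth.

\section{Concluding remarks}
Unimodality of the limiting likelihood does not pass from ARMA models to INGARCH and GARCH
models of general order. Our examples have large $q$, small observation coefficients and
small likelihood gaps. They do not indicate how often false maxima occur in applications.

Three questions are left open. The first is the case $p=2,3$ with unrestricted feedback.
The second is the largest bound on $|a|$ and $|a^*|$ that excludes false Poisson maxima at
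all orders; Theorems \ref{false} and \ref{benign} place it in $[1/\ee,1)$. The third is
whether the {\it full} model can have a false maximum with all coordinates positive.
Theorem \ref{blind} uses prescribed lag sets.

\section{Proofs of main results}
Below, $C$, $c$ and $\gamma\in(0,1)$ denote positive constants that may change from line to
line, unless they have been given another meaning.

\paragraph{Approximation by the stationary regime.}
We use the standard Poisson coupling, as in Neumann \cite{Ne} and \cite{KN}.

\begin{lem}\label{approx}
Let $\Theta\subset\cP$ be compact. The processes $Y$ and $\tilde Y$ can be coupled so that,
for $i=0,1,2$,
\[
\sum_{t>k^*}\|\nabla^i\widehat\ell_t-\nabla^i\tilde\ell_t\|_\Theta<\infty\quad\text{a.s.}
\]
In the setting of Section 4 these sums are $O_P(1)$. For $k^*=0$, it follows that
$\nabla^i\widehat L_n/n\to\nabla^i\E\tilde\ell_0$ a.s., uniformly on $\Theta$.
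\end{lem}
\begin{dem}
For $t>k^*$, write $Y_t=N_t(\lambda_t)$ and $\tilde Y_t=N_t(\tilde\lambda_t(\theta^*))$,
with independent unit-rate Poisson processes $N_t$. Let $\cG$ be generated by the two pasts
up to $k^*$. Given $\cG$, the variables $|Y_t-\tilde Y_t|$ and
$|\lambda_t-\tilde\lambda_t(\theta^*)|$ have the same mean. This mean decays geometrically,
by (\ref{model}) and $|a^*|+|b^*|<1$. The coefficients of $1/A$ and their derivatives also
decay geometrically, uniformly on $\Theta$. Therefore
\begin{equation}\label{couple}
\delta_t:=|Y_t-\tilde Y_t|+\sum_{i\le2}
\|\nabla^i\widehat\lambda_t-\nabla^i\tilde\lambda_t\|_\Theta
\quad\text{satisfies}\quad\E(\delta_t\mid\cG)\le CV\gamma^{t-k^*}.
\end{equation}
Here $V$ is the sum of the norms of the starting values, at time $k^*$, of all these
recursions. It is finite, and it is $O_P(1)$ in Section 4.

The stationary process $\Xi_t=1+\tilde Y_t+\sum_{i\le2}\|\nabla^i\tilde\lambda_t\|_\Theta$
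has all moments. The intensities are bounded away from zero, so
\begin{equation}\label{lip}
\|\nabla^i\widehat\ell_t-\nabla^i\tilde\ell_t\|_\Theta\le C\delta_t(\Xi_t+\delta_t)^3 .
\end{equation}
Let $Z=\sum_{t>k^*}\gamma^{-(t-k^*)/2}\delta_t$. Then $\E(Z\mid\cG)\le CV$, and the sum in
the lemma is at most $CZ(1+Z)^3\sum_{t>k^*}\gamma^{(t-k^*)/2}\Xi_t^3$. This proves the first
two claims. The last follows from the ergodic theorem for continuous functions on $\Theta$.
\end{dem}
For the stationary GARCH model no coupling is needed. The truncation error in
$\widehat\lambda_t$ is a.s. $O(\gamma^t)$ and $\E Y_0<\infty$, so
$\widehat L_n/n\to\E\tilde\ell_0$ a.s., uniformly on compact sets.

\paragraph{Combs.}
Fix $p\ge4$ and put $\cA_s=1-(1-s)z^{p-1}-sz^p$. For a finite set $S\subset\Z$, define
\[
\underline\pi_S(s)=\min\{\|w\|^2:\ \cA_sw\ge1\text{ on }S\},\qquad
\overline\pi_S(s)=\min\{\|w\|^2:\ \cA_sw=1\text{ on }S\}.
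\]
Only the values of $w$ on $\overline S=S\cup(S-p+1)\cup(S-p)$ enter the constraints. Both
quantities are thus additive over sets at mutual distance greater than $p$. By the
Cauchy--Schwarz inequality, every non-zero $\nu\ge0$ supported by $S$ gives
\begin{equation}\label{dual}
\underline\pi_S(s)\ge\frac{(\sum_k\nu_k)^2}{\|\cA_s^{\top}\nu\|^2},\qquad
(\cA_s^{\top}\nu)_k=\nu_k-(1-s)\nu_{k+p-1}-s\nu_{k+p}.
\end{equation}

Let $\alpha\in(0,1]$ and $W\ge0$ satisfy $P:=p-1+\alpha>2W+2$. A {\it comb} is an integer
translate of
\[
S(\alpha,W,L)=\{k\in\Z:\ |k-nP|\le W\text{ for some }n\in\{1,\dots,L\}\}.
\]
Write $k=n(k)P+x(k)$, with $n(k)\in\Z$ and $-P/2\le x(k)<P/2$. If $|x(k)|\le W$, the indices
$k-p+1$ and $k-p$ have coordinates $(n-1,x+\alpha)$ and $(n-1,x+\alpha-1)$. Hence
\begin{equation}\label{nx}
\cA_sn=1\quad\text{and}\quad\cA_sx=s-\alpha\qquad\text{on }S(\alpha,W,L).
\end{equation}

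\begin{lem}\label{wells}
There are a finite union $S$ of combs at mutual distance greater than $3p$, a number
$s^*\in(0,1)$, and $M\ge\max(1,cp)$ disjoint intervals $(s_-,s_+)$ with $s^*<s_-<s_+<1$,
such that each interval contains a point $s_0$ with
\begin{equation}\label{well}
(s_0-s^*)^2\,\overline\pi_S(s_0)<\min_\pm\,(s_\pm-s^*)^2\,\underline\pi_S(s_\pm).
\end{equation}
\end{lem}
\begin{dem}
{\it One interval, for every $p\ge4$.} Take $S_1=S(\frac12,\frac12,2L)$. This is allowed
because $p-\frac12>3$. On $S_1$, the coordinate $x$ takes each of the values
$-\frac12,0,\frac12$ exactly $L$ times. On $\overline S_1$ it takes each of the values
$0,\pm\frac12,\pm1$ a total of $L+O(1)$ times. For sequences depending only on $x$, the
constraints are given by a $3\times5$ matrix $G$ whose rows are shifts of
$(-s,1,-(1-s))$. With $\zeta=s(1-s)\le\frac14$,
\[
GG^{\top}=\begin{pmatrix}2-2\zeta&-1&\zeta\\-1&2-2\zeta&-1\\\zeta&-1&2-2\zeta\end{pmatrix},
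\qquad
\nu:=(GG^{\top})^{-1}\mathbf 1=\frac{(3-2\zeta,\ 4-\zeta,\ 3-2\zeta)^{\top}}{2-6\zeta+2\zeta^2}.
\]
The entries of $\nu$ are positive. The vector $w=G^\top\nu$ satisfies $Gw=\mathbf 1$ and
$\|w\|^2=\mathbf 1^\top\nu$. Regard $w$ and $\nu$ as functions of $x(k)$ on $\overline S_1$
and $S_1$ respectively, and as zero elsewhere. Then $\cA_s^\top\nu=w$ except at $O(1)$
indices. Using $w$ for the upper bound and (\ref{dual}) for the lower bound, we find that
for fixed $s$ both $\underline\pi_{S_1}(s)$ and $\overline\pi_{S_1}(s)$ equal
\[
L\,\frac{10-5\zeta}{2-6\zeta+2\zeta^2}+O(1).
\]
For $S_2=S(1,0,L')=\{p,2p,\dots,L'p\}$, the same argument applies with $G=(1-s)(1,-1)$. It
gives $L'/(2(1-s)^2)+O(1)$.

Let $S$ be the union of $S_1$ and a distant translate of $S_2$, with $L=1000L'\to\infty$.
Then $s^2\underline\pi_S(s)/L$ and $s^2\overline\pi_S(s)/L$ both tend to the function
$\varphi(s)$ of (\ref{phi}). We have $\varphi(0.9)<5.29$, $\varphi(0.8)>5.40$ and
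$\varphi(0.99)>9$. So (\ref{well}) holds with $(s_-,s_0,s_+)=(0.8,0.9,0.99)$ when $L$ is
large and $s^*>0$ is small.

\medskip
{\it Many intervals, for large $p$.} Put $W=[p/4]$, $L=W^4$, $s^*=\frac14$ and
$\alpha_i=\frac12+\frac i{4M}$ for $0\le i\le M$. Let $S$ be a union of distant translates
of the combs $S(\alpha_i,W,L)$.

Let $s_0$ be the midpoint of two consecutive $\alpha_i$. For the $i$th comb, (\ref{nx})
shows that $w=x/(s_0-\alpha_i)$ meets the equality constraints. It is needed at $O(LW)$
indices, at which $|x|\le W+1$. Thus
\[
\overline\pi_S(s_0)\le CLW^3\sum_i(s_0-\alpha_i)^{-2}\le CLW^3M^2 .
\]
Now let $s=\alpha=\alpha_i$ and use only the $i$th comb. Fix a non-negative $C^2$ function
$\chi$ supported by $[-1,1]$, with $\chi\ge1$ on $[-\frac12,\frac12]$. Take
$\nu_k=\sum_{n=1}^L\chi((k-nP)/W)$. Taylor's formula gives
\[
\chi\Big(\frac xW\Big)-(1-\alpha)\chi\Big(\frac{x-\alpha}W\Big)
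-\alpha\chi\Big(\frac{x+1-\alpha}W\Big)=O(W^{-2}).
\]
The two ends of the comb involve $O(W)$ indices, so
$\|\cA_\alpha^\top\nu\|^2\le C(LW^{-3}+W)\le CW$. Also $\sum_k\nu_k\ge cLW$. By
(\ref{dual}), $\underline\pi_S(\alpha_i)\ge cL^2W=cLW^5$.

All these constants are absolute. Hence (\ref{well}) holds for the $M$ intervals
$(\alpha_{i-1},\alpha_i)$ if $M=[c'W]$ with a small absolute $c'$. The first construction
covers the remaining bounded range of $p$.
\end{dem}

\paragraph{Construction of the true kernel.}
Let $\mathcal Q=\{(u,a,\beta)\in\R\times[0,\infty)^p\times[0,\infty)^q:\ |a|<1\}$, and write
$h=\beta/A$. Given $(a^*,\beta^*)$, put $h^*=\beta^*/A^*$ and
\[
F(u,a,\beta)=u^2+\|h-h^*\|^2 .
\]
Define $\mathcal Q_{I,J}$ in the same way as $\cP_{I,J}$.

\begin{Prop}\label{kernel}
Let $I=\{p-1,p\}$ and let $M$ be as in Lemma \ref{wells}. For every sufficiently large $q$,
there are a set $J\subset\{1,\dots,q\}$, a point $(0,a^*,\beta^*)\in\mathcal Q_{I,J}$ whose
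coefficients on $I$ and $J$ are positive, and $M$ disjoint relatively open sets
$\cU\subset\mathcal Q$ with compact closures in $\mathcal Q$. Each $\cU$ has a level
$\Lambda>0$ such that:
\begin{enumerate}
\item[(a)] $F>0$ on $\overline\cU$, $F=\Lambda$ on $\overline\cU\setminus\cU$, and
$F<\Lambda$ at some point of $\cU\cap\mathcal Q_{I,J}$;
\item[(b)] on $\overline\cU$, all $a_i$ $(i\in I)$ and all $\beta_j$ $(j\in J)$ are
positive.
\end{enumerate}
Moreover, no non-zero $Q$ supported by $I$ makes $Qh^*$ a sequence supported by $J$.
\end{Prop}
\begin{dem}
Take $S$ and $s^*$ from Lemma \ref{wells}. Choose $\delta>0$ so that $s^*$ and all the
$s_\pm$ lie in $[\delta,1-\delta]$.

\medskip
{\it Step 1: the feedback polynomials.} For $r\le1$, put $A_s(z)=\cA_s(rz)$ and
\[
\underline\Pi(s)=\min\{\|w\|^2:\ (A_sw)_k\ge r^k(s-s^*)\text{ for all }k\in S\}.
\]
Define $\overline\Pi(s)$ in the same way with equalities. Translate $S$ so that
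$\min S>5p$. The linear forms $w\mapsto(A_sw)_k$, $k\in S$, form a triangular system, so
they are independent. Both minima are therefore continuous in $r$, in $s$ and in the
right-hand sides. By (\ref{well}), we can fix $r<1$ and, for each interval, a level
$\Lambda$ with
\begin{equation}\label{level}
\overline\Pi(s_0)<\Lambda<\min_\pm\underline\Pi(s_\pm).
\end{equation}
The true feedback polynomial is $A^*=A_{s^*}$.

\medskip
{\it Step 2: two sequences attached to a comb.} Consider one comb $S'$, in its own
coordinates. Fix $0<\eta<\delta$ and set
\[
g^0_k=\begin{cases}0&\text{if }-W-1+\alpha\le x(k)\le W+\alpha,\\
-\eta^k&\text{otherwise,}\end{cases}
\qquad g^1_k=(s^*-\alpha)n(k)-x(k).
\]
For $s\in[\delta,1-\delta]$, we claim that
\begin{equation}\label{g}
\cA_sg^0=0\ \text{ and }\ \cA_sg^1=s^*-s\ \text{ on }S',\qquad
\cA_sg^0>0\ \text{ on }[\min S',\max S']\setminus S'.
\end{equation}
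The equalities hold, for every $s$, by the definition of $g^0$ and by (\ref{nx}).

For the inequality, note that $g^0$ vanishes exactly on real intervals separated by gaps of
length $P-2W-1>1$. If $g^0_{k-p}=g^0_{k-p+1}=0$, these two consecutive indices lie in the
same interval, which forces $|x(k)|\le W$. So for $k\in[\min S',\max S']\setminus S'$, at
least one of the two values is non-zero. Then
$(\cA_sg^0)_k\ge-\eta^k+\delta\eta^{k-p+1}>0$.

\medskip
{\it Step 3: the kernel.} Let $k_0=2p$ and $N=q-p+1$, with $q$ large enough that
$N>\max S+p$. For a large number $H$, define a sequence $y$ supported by $[1,N]$ as follows.
\begin{itemize}
\item For each comb $S'$, set $y=(1-z)(Hg^0+g^1)$ on the block $[\min S'-p+1,\max S']$.
\item On the block $[k_0-p+1,k_0]$, set $y_{k_0}=-H^2$ and $y_{k_0-p+2}=H^2$, and set the
other entries to zero.
\item Set $y_N=H^4$, and set $y_k=H^3$ at all remaining indices of $[1,N]$.
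\end{itemize}
The blocks are disjoint and non-adjacent, and they contain neither $1$ nor $N$. Put
\[
h_k^*=r^kG_k,\qquad G_k=\sum_{i\le k}y_i,\qquad J=\{1,\dots,q\}\setminus(S\cup\{k_0\}).
\]
In the rest of the proof $H\to\infty$ and everything else is fixed.

For an arbitrary $a$, let $\bar a_j=a_jr^{-j}$ and $\Gamma=\sum_{j=0}^{p-1}\Gamma_jz^j$,
where $\Gamma_j=1-\sum_{i\le j}\bar a_i$. Since
$1-\sum_j\bar a_jz^j=(1-z)\Gamma+(1-|\bar a|)z^p$, we have
\begin{equation}\label{Ah}
r^{-k}(Ah^*)_k=(\Gamma y)_k+(1-|\bar a|)G_{k-p}.
\end{equation}
When $A=A_s$, the last term vanishes and $\Gamma$ equals
$\Gamma^{(s)}=1+z+\dots+z^{p-2}+sz^{p-1}$. Uniformly for $s\in[\delta,1-\delta]$,
\begin{equation}\label{values}
r^{-k}(A_sh^*)_k\quad\begin{cases}=s^*-s,&k\in S,\\
=0,&k=k_0\text{ or }k\notin[1,q],\\ \to+\infty,&k\in J.\end{cases}
\end{equation}
The first two lines follow from (\ref{g}) and the definition of $y$. For $k\in J$ there are
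two possibilities. If $[k-p+1,k]$ lies in the block of a comb, then (\ref{g}) gives a value
at least $cH-O(1)$. Otherwise this window contains an entry at least $H^3$, and the value is
at least $\delta H^3-O(H^2)$.

In particular, for large $H$, $\beta^*=A^*h^*$ is supported by $J$ and positive there.

\medskip
{\it Step 4: a point below the level $\Lambda$.} Let $w$ attain $\overline\Pi(s_0)$. It is
supported by $\overline S$ and does not depend on $H$. The sequence $A_{s_0}w$ vanishes at
$k_0$ and outside $[1,q]$. By (\ref{values}), $\beta=A_{s_0}(h^*+w)$ is supported by $J$ and
positive there for large $H$. With $u=0$ and $A=A_{s_0}$, this is a point of
$\mathcal Q_{I,J}$ at which $F=\overline\Pi(s_0)<\Lambda$.

\medskip
{\it Step 5: the sublevel set.} Consider any point of $\mathcal Q$ with $F\le\Lambda$ and
$s:=\bar a_p\in[s_-,s_+]$. The estimates below are uniform over such points. With
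$w=h-h^*$,
\[
\beta=Ah^*+Aw,\qquad\|Aw\|\le2\sqrt\Lambda .
\]
Apply (\ref{Ah}) at $k=q+1$. There $\beta_k=(\Gamma y)_k=0$ and $G_{k-p}=G_N\sim H^4$, so
$1-|\bar a|=O(H^{-4})$. The last term of (\ref{Ah}) is therefore $O(H^{-1})$ for all
$k\le q$.

Next, $(\Gamma y)_{k_0}=-H^2\sum_{j\le p-2}\bar a_j$. Since $\beta_{k_0}\ge0$, we get
$\sum_{j\le p-2}\bar a_j=O(H^{-2})$. The $\bar a_j$ are non-negative, so
\[
A=A_s+O(H^{-2}),\qquad\Gamma=\Gamma^{(s)}+O(H^{-2}).
\]
On the block of a comb, $y=O(H)$. Thus $r^{-k}(Ah^*)_k=s^*-s+O(H^{-1})$ for $k\in S$, and
$\beta_k\ge0$ gives
\[
(A_sw)_k\ge r^k(s-s^*)-O(H^{-1}),\qquad k\in S.
\]
It follows that $F\ge\underline\Pi(s)-o(1)$. For large $H$ this shows that $F>0$ and, by
(\ref{level}), that $s\ne s_\pm$.

The argument for the last line of (\ref{values}) applies with $\Gamma$ in place of
$\Gamma^{(s)}$. It shows that $\beta_k\to\infty$ for $k\in J$. Finally, $a_{p-1}$ and $a_p$
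stay away from zero, $|a|\le r^{p-1}+o(1)$, and $\|\beta\|\le2(\|h^*\|+\sqrt\Lambda)$.

Fix a large $H$ and put $\cU=\{F<\Lambda,\ s_-<\bar a_p<s_+\}$. These sets are disjoint.
Steps 4 and 5 show that their closures are compact in $\mathcal Q$ and that (a) and (b)
hold.

\medskip
For the last assertion, suppose that $Q$ is supported by $I$ and $Qh^*$ by $J$. The tail of
$h^*$ is a non-zero multiple of $r^k$, so $Q(1/r)=0$. Hence $Q$ is a multiple of
$A_{s_0}-A_{s^*}$. The first line of (\ref{values}) then forces $Q=0$.
\end{dem}

\paragraph{Proof of Theorem \ref{false}.}
Let $v(x)=x$ for the Poisson model and $v(x)=2x^2$ for the GARCH model, and put
$\sigma^2=v(1)$. Write $\lambda_t=\tilde\lambda_t(\theta^*)$ and
$\mu_t=\tilde\lambda_t(\theta)$. In both models $v(\lambda_t)$ is the conditional variance
of $\tilde Y_t$, and
\[
K(\theta)=\E\int_{\mu_0}^{\lambda_0}\frac{\lambda_0-x}{v(x)}\,dx .
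\]
For $\eps>0$, define the change of coordinates
\[
\theta_\eps(u,a,\beta)=\big(A(1)(1+\eps\sigma u-\eps|h|),\ a,\ \eps\beta\big).
\]
It is a homeomorphism of $\mathcal Q$ onto itself. For small $\eps$, it maps any given
compact set into $\{\theta\in\cP:|a|+|b|<1\}$. For $\theta=\theta_\eps(u,a,\beta)$,
\[
\mu_t=1+\eps\sigma u+\eps\sum_kh_k(\tilde Y_{t-k}-1).
\]
Let the true parameter be $\theta_\eps(u',a',\beta')$, and let $h'$ be the kernel of
$(a',\beta')$. We claim that, as $\eps\to0$,
\begin{equation}\label{weak}
2\eps^{-2}K(\theta_\eps(u,a,\beta))\longrightarrow(u-u')^2+\|h-h'\|^2,
\end{equation}
uniformly when both triples range over compact subsets of $\mathcal Q$.

Write $\|\cdot\|_3$ for the $L^3$ norm. In both models
$\|\tilde Y_0\|_3\le C(1+\|\lambda_0\|_3)$, and
$\|\lambda_0\|_3\le2+C\eps\|\tilde Y_0\|_3$. So these norms are bounded for small $\eps$.
(For GARCH, their finiteness follows by applying the same bounds to the increasing iterates
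that converge to the stationary solution.) Thus
$\|\lambda_0-1\|_3+\|\mu_0-1\|_3=O(\eps)$. Also $\lambda_0,\mu_0\ge\frac12$ for small
$\eps$, and $1/v$ is Lipschitz on $[\frac12,\infty)$. Therefore
\[
K=\frac{\E(\mu_0-\lambda_0)^2}{2\sigma^2}+O(\eps^3).
\]
Up to an error $O(\eps)$ in $L^2$,
\[
\frac{\mu_0-\lambda_0}{\eps}=\sigma(u-u')+\sum_k(h_k-h_k')(\tilde Y_{-k}-\lambda_{-k}).
\]
The variables $\tilde Y_t-\lambda_t$ are centered and uncorrelated, with variance
$\E v(\lambda_0)=\sigma^2+O(\eps)$. This proves (\ref{weak}).

\medskip
By Proposition \ref{kernel}(a), there is $\eta>0$ with the following property. If a
continuous function is within $\eta$ of $F$ on $\overline\cU$, then it is positive there,
and its minimizers over $\overline\cU$ all lie in $\cU$. The same is true of its minimizers
over $\overline\cU\cap\mathcal Q_{I,J}$.

Choose a small open ball $\mathcal B$ of triples $(u',a',\beta')$, with all coordinates of
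$a'$ and $\beta'$ positive. Take it close enough to $(0,a^*,\beta^*)$ that the limit in
(\ref{weak}) is within $\eta/3$ of $F$ on every $\overline\cU$. Then fix $\eps$ so that the
error in (\ref{weak}) is at most $\eta/3$. The sets $\mathcal O=\theta_\eps(\mathcal B)$ and
$\mathcal V=\theta_\eps(\cU)$ satisfy (i).

By Lemma \ref{approx} and the remark after it,
$\E\tilde\ell_0(\theta^*)-\widehat L_n/n\to K$ a.s., uniformly on each
$\overline{\mathcal V}$. The same property of $\eta$ now gives (ii).\fin

\paragraph{Proof of Theorem \ref{benign}.}
Write $\lambda_t=\tilde\lambda_t(\theta^*)$, $\mu_t=\tilde\lambda_t(\theta)$,
$R_t=\lambda_t/\mu_t$ and $D_t=\nabla\tilde\lambda_t(\theta)\cdot(\theta^*-\theta)$. These
variables and $\log R_t$ have all moments. We must prove that
\[
\Delta:=\nabla K(\theta)\cdot(\theta-\theta^*)=\E[(R_0-1)D_0]>0 .
\]
Differentiating the recursion gives $AD=A^*(\lambda-\mu)$.

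Let $c=\min(a,a^*)$ and $A_c=1-\sum_jc_jz^j$. Then $A=A_c(1-f)$ and $A^*=A_c(1-f^*)$, where
$f=(a-c)/A_c$ and $f^*=(a^*-c)/A_c$. These series have non-negative coefficients and masses
\[
|f|=\frac{|a-c|}{1-|c|}<1,\qquad|f^*|=\frac{|a^*-c|}{1-|c|}<1 .
\]
Assumption F says that $f=0$, or $f^*=0$, or $|f|,|f^*|\le1/\ee$. Dividing the recursions
by $A_c$, we obtain
\[
(1-f)D=(1-f^*)(\lambda-\mu),\qquad(1-f)\mu\ge\omega,\qquad(1-f^*)\lambda\ge0 .
\]
Let $(Z_t)$ be non-negative, square integrable and jointly stationary with $\tilde Y$.
Shifting time in each term, the two inequalities give
\begin{equation}\label{shift}
\E\Big[\mu_0\sum_jf_jZ_j\Big]\le\E[(\mu_0-\omega)Z_0],\qquad
\E\Big[\lambda_0\sum_jf_j^*Z_j\Big]\le\E[\lambda_0Z_0].
\end{equation}
Let $\phi$ be the stationary solution of the adjoint equation
$\phi_t=R_t-1+\sum_jf_j\phi_{t+j}$. It satisfies $\phi_t>-1/(1-|f|)$. It is not a.s. zero,
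because $K(\theta)>0$. Shifting time twice,
\begin{equation}\label{adj}
\Delta=\E\big[\phi_0\,((1-f)D)_0\big]
=\E\Big[\mu_0(R_0-1)\Big(\phi_0-\sum_jf_j^*\phi_j\Big)\Big].
\end{equation}
From now on we omit the index $0$. The functions $\kappa(x)=x\log x-x+1$ and
$\psi(x)=x-1-\log x$ are convex and non-negative, and they vanish at $1$. For $x,y>0$,
\begin{equation}\label{young}
\kappa(x)+x\psi(y)-(x-1)(y-1)=y\,\kappa(x/y)\ge0 .
\end{equation}

{\it (i) The case $f^*=0$.} Use (\ref{adj}), the inequality
$2\phi\phi_j\le\phi^2+\phi_j^2$, and (\ref{shift}). This gives
\[
\Delta=\E\Big[\mu\phi\Big(\phi-\sum_jf_j\phi_j\Big)\Big]\ge\frac{1-|f|}2\,\E[\mu\phi^2]>0 .
\]

{\it (ii) The case $f=0$.} Here $\phi=R-1$. By (\ref{young}) and (\ref{shift}),
\[
\Delta\ge\E\,\mu\big[(R-1)^2-|f^*|\kappa(R)-R\psi(R)\big]
=(1-|f^*|)\,\E[\mu\kappa(R)]=(1-|f^*|)K(\theta)>0 .
\]

{\it (iii) The case $|f|,|f^*|\le\rho:=1/\ee$.} Put $X_t=1+(1-\rho)\phi_t>0$ and
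\[
U=1+\rho^{-1}\sum_jf_j(X_j-1),\qquad V=1+\rho^{-1}\sum_jf_j^*(X_j-1).
\]
Both are convex combinations of $1$ and the $X_j$. The adjoint equation becomes
$X=(1-\rho)R+\rho U$. In particular $X\ge(1-\rho)R$, so $\log X$ has all moments. Jensen's
inequality and (\ref{shift}) give
\begin{equation}\label{ent}
\rho\,\E[\lambda\psi(V)]\le\E[\lambda\psi(X)],\qquad
\rho\,\E[\mu\kappa(U)]\le\E[(\mu-\omega)\kappa(X)].
\end{equation}
Starting from (\ref{adj}), apply (\ref{young}) and then the two parts of (\ref{ent}):
\begin{align*}
(1-\rho)\Delta&=\E\,\mu(R-1)\big[X-1-\rho(V-1)\big]\\
&\ge\E\,\mu\big[(R-1)(X-1)-R\psi(X)-\rho\kappa(R)\big]\\
&=\E\,\mu\big[\kappa(X)+(R-X)\log X-\rho\kappa(R)\big]\\
&\ge\omega\,\E\kappa(X)+\E\,\mu\big[\rho\kappa(U)+(R-X)\log X-\rho\kappa(R)\big]\\
&=\omega\,\E\kappa(X)+\rho\,\E\,\mu X\big[\kappa(U/X)-\kappa(R/X)\big].
\end{align*}
The last equality uses $X-R=\rho(U-R)$.

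Write $R/X=1-x$, so that $x<1$ and $U/X=1+(\ee-1)x$. The function
\[
\frac{\kappa(1+y)}{y^2}=\int_0^1\frac{1-t}{1+ty}\,dt
\]
decreases on $[-1,\infty)$, and $\kappa(\ee)=\kappa(0)=1$. Therefore
\[
\kappa(U/X)\ge x^2\kappa(\ee)=x^2\kappa(0)\ge\kappa(R/X).
\]
We conclude that $(1-\rho)\Delta\ge\omega\,\E\kappa(X)>0$.\fin

\paragraph{Proof of Corollary \ref{unique}.}
If $K(\theta)=0$, subtracting the two recursions and using Id gives $\theta=\theta^*$. Next,
$\nabla K(\theta^*)=0$ and
\[
\nabla^2K(\theta^*)
=\E\big[\nabla\tilde\lambda_0\nabla\tilde\lambda_0^\top/\tilde\lambda_0\big]_{\theta=\theta^*}.
\]
This matrix is positive definite, because $(A^*\nabla\tilde\lambda(\theta^*))_0$ is the
vector of variables listed in Id.

Put $g_n=\nabla\widehat L_n/n$, and let $\widehat\theta_n$ maximize $\widehat L_n$ on
$\Theta$. By Lemma \ref{approx}, $\widehat\theta_n\to\theta^*$ and
$g_n(\widehat\theta_n)\to0$ a.s. We claim that, for large $n$,
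\begin{equation}\label{mono}
\big(g_n(\theta)-g_n(\widehat\theta_n)\big)\cdot(\widehat\theta_n-\theta)
\ge c\|\theta-\widehat\theta_n\|^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
In a small ball around $\theta^*$, this follows from the uniform convergence of the
Hessians. Outside the ball, the left-hand side converges uniformly to
$\nabla K(\theta)\cdot(\theta-\theta^*)$. This limit is bounded away from zero there, by
Theorem \ref{benign} and compactness.

Since $g_n(\widehat\theta_n)\cdot(\widehat\theta_n-\theta)\ge0$, (\ref{mono}) excludes any
other stationary point. The projection onto $\Theta$ is non-expansive, $\widehat\theta_n$
is a fixed point of the projected iteration, and $g_n$ is $C$-Lipschitz for large $n$. So a
step of size $\eta$ multiplies $\|\theta-\widehat\theta_n\|^2$ by at most
$1-2c\eta+C^2\eta^2$, which is less than $1$ for small $\eta$.\fin

\paragraph{Proof of Theorem \ref{blind}.}
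Use Proposition \ref{kernel} and the notation of the proof of Theorem \ref{false}. For small
$\eps$, put $\theta_1=\theta_\eps(0,a^*,\beta^*)$. It satisfies Id by the last assertion of
the proposition. Let $\theta_0$ minimize $K$ on the compact set
$\mathcal K=\theta_\eps(\overline\cU\cap\mathcal Q_{I,J})$.

By (\ref{weak}) and Proposition \ref{kernel}(a),(b), $K$ is positive on $\mathcal K$, and
every minimizer is an interior point of $\mathcal K$ in the space of free coordinates.
Hence $K(\theta_0)>0$ and $\E_{\theta_1}\nabla\tilde\ell_0(\theta_0)=-\nabla K(\theta_0)=0$.

Suppose that Id fails at $\theta_0=(\omega,a,b)$, and let $Q$ be a polynomial that shows
this. The parameters with polynomials $A+\varsigma Q$ and $B+\varsigma QB/A$ and with
intercept $\omega(A(1)+\varsigma Q(1))/A(1)$ form a line, indexed by $\varsigma\in\R$. All
its points in $\mathcal K$ give the same intensity as $\theta_0$. They are thus minimizers,
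and so interior points. The corresponding set of $\varsigma$ is non-empty, compact and
open, which is impossible.

\medskip
It remains to bound the detector. By Lemma \ref{approx}, applied before and after the
change, $\sum_{t\le Tm}\|\nabla^2\widehat\ell_t\|_\Theta=O_P(m)$ on a compact neighborhood
$\Theta$ of $\theta_0$. So replacing $\widehat\theta_m$ by $\theta_0$ changes the partial
sums of the score by $O_P(\sqrt m)$, uniformly in $k$. Replacing the scores by their
stationary versions in the two regimes changes them by $O_P(1)$.

Before the change, the stationary scores are square integrable martingale differences, and
Doob's inequality gives the bound $O_P(\sqrt m)$.

After the change, they form the centered stationary sequence
$\xi_t=\nabla\tilde\ell_t(\theta_0)$. Let $\cG_t=\sigma(\tilde Y_i,\ i\le t)$. Couple
$\tilde Y$ with a copy that has an independent past up to time $t-j$ and uses the same
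Poisson processes afterwards, and mark the copy by primes. As in (\ref{couple}) and
(\ref{lip}), the discrepancy $\delta_t$ between the two satisfies $\E\delta_t\le C\gamma^j$,
and
\[
\|\xi_t-\xi_t'\|\le C\delta_t(\Xi_t+\Xi_t')^3,\qquad\delta_t\le\Xi_t+\Xi_t' .
\]
The Cauchy--Schwarz inequality gives $\E\|\xi_t-\xi'_t\|^2\le C(\E\delta_t)^{1/2}$. Since
$\xi'_t$ is centered and independent of $\cG_{t-j}$, the $L^2$ norm of
$\E(\xi_t\mid\cG_{t-j})$ is at most $C\gamma^{j/4}$. Now use the usual martingale
decomposition
\[
\xi_t=\sum_{j\ge0}\big(\E(\xi_t\mid\cG_{t-j})-\E(\xi_t\mid\cG_{t-j-1})\big).
\]
Applying Doob's inequality for each $j$ and summing over $j$, the maximal partial sum of
the $\xi_t$ is $O_P(\sqrt m)$. Since $k>m$, we obtain $\max_k\widehat C_{m,k}=O_P(1)$.\fin

\paragraph{Proof of Theorem \ref{detect}.}
Theorem \ref{benign} gives $g=-\nabla K(\theta_0)\ne0$. Put $n=[C\sqrt m]$. By Lemma
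\ref{approx}, the uniform ergodic theorem and the consistency of $\widehat\theta_m$,
\[
\frac1{\sqrt m}\Big\|\widehat\Sigma_m^{-1/2}\sum_{t=k^*+1}^{k^*+n}
\nabla\widehat\ell_t(\widehat\theta_m)\Big\|\ \longrightarrow\ C\|\Sigma^{-1/2}g\|>2xT^*
\]
in probability. On the event $\{\tau(m)>k^*+n\}$, both $\widehat C_{m,k^*}$ and
$\widehat C_{m,k^*+n}$ are at most $x$. The left-hand side is then at most $x(2k^*+n)/m$,
which tends to $2xT^*$. So the probability of this event tends to zero.\fin

\end{document}
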